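# An exact uniform sampler for correlation matrices with prescribed spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Numerical methods are often tested on random real symmetric matrices whose eigenvalues and diagonal are both prescribed. Two examples are correlation matrices with a given spectrum, and orthogonal projections with given leverage scores. The natural law for such a matrix is the Haar measure conditioned on the diagonal. Sampling this uniform measure is an open problem, restated by Belhadji, Bardenet and Chainais in their work on column subset selection. We give an exact sampler for constant diagonals. Its expected cost is polynomial in the dimension, uniformly over all spectra outside a neighbourhood of one degenerate family. The analysis determines the volume of the set of such matrices, up to a polynomial factor, through a convex program. As a consequence, subspaces of any dimension $k$ can be sampled almost uniformly in polynomial time when their prescribed leverage scores take boundedly many values, each repeated at least a constant times $k$.

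## 1 Introduction

To learn how an algorithm depends on some features of its input, one fixes these features and draws everything else at random. For a symmetric matrix, the features are often the spectrum and the diagonal. Statisticians have generated correlation matrices with given eigenvalues since Chalmers (1975) and Bendel and Mickey (1978). Belhadji, Bardenet and Chainais (2018) bound the error of a determinantal column selection rule in terms of leverage scores, and test their bounds on subspaces whose leverage scores are prescribed.

The available generators return an admissible matrix, but its law depends on arbitrary choices in the construction. Belhadji et al., citing Dhillon et al. (2005), close their paper with the problem of sampling the uniform measure instead. For complex Hermitian matrices, this reduces to sampling a convex polytope. For real matrices, the same reduction produces a density that is not log-concave.

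In this paper, we give a rejection sampler for the real case with constant diagonal. It draws an orthonormal basis one vector at a time, each from a maximum-entropy law on a quadratic cone. We prove that its output is exactly uniform and that its success probability is inverse polynomial. We then reduce leverage score profiles with a few levels to log-concave sampling. To our knowledge, no polynomial-time uniform sampler, exact or approximate, was known for real correlation matrices with a general spectrum. We do not settle the case of an arbitrary diagonal.

Section 2 fixes notation and Section 3 reviews earlier work. Section 4 describes the sampler, and Section 5 states the results. The proofs are in the appendices.

## 2 Notation

We write $|x|$ for the Euclidean norm and $\|A\|$ for the Frobenius norm. The positive constants $c,C$, and those implied by $O(\cdot)$ and $\asymp$, are absolute unless we say otherwise.

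Let $\mathcal A_m$ be the set of traceless symmetric operators of rank at least 3 on an $m$-dimensional Euclidean space. For a unit vector $o$, let $A_o$ be the compression of $A$ to $o^\perp$. It is traceless when $o^\top Ao=0$. If $A$ has eigenvalues $\lambda_j$, we set
$$D(A)=e_3(\lambda_1^2,\dots,\lambda_m^2),$$
where $e_r$ is the $r$-th elementary symmetric polynomial. We let $\rho(A)$ be the distance from $A/\|A\|$ to the traceless symmetric operators of rank at most 2.

We denote by $do$ and $dO$ the uniform probability measures on unit vectors and on orthonormal bases $O=(o_1,\dots,o_m)$. A measure $\delta(F(x))\,dx$ is defined by the coarea formula on the regular part of $\{F=0\}$.

**Definition 1 (Uniform measure).** For a traceless symmetric $A$, let
$$\mathcal U_A(dO)=\prod_{i=1}^{m-1}\delta(o_i^\top Ao_i)\,dO,$$
and let $Z_m(A)$ be its mass. The uniform measure is $\mathcal U_A/Z_m(A)$.

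Since $\sum_i o_i^\top Ao_i=0$, this measure is invariant under permutations of the basis. If $\Lambda$ is a nonnegative diagonal $d\times d$ matrix of trace $d$ and $A=\Lambda-I$, then $O^\top\Lambda O$ is a *uniform correlation matrix* with spectrum $\Lambda$. Likewise, a *uniform matrix with leverage scores* $\ell$ is a Haar-distributed $V\in\mathbb R^{d\times k}$ with orthonormal columns, conditioned on having squared row norms $\ell_i$. Rows with $\ell_i=0$ are removed first.

Costs are counted in exact real arithmetic, with the following subroutines:

- diagonalizing a symmetric matrix, and solving the smooth convex program (3) below;
- evaluating the density of a linear combination of independent gamma variables, and drawing one of these variables given the value of the combination;
- computing $Z_m(A)$ and sampling $\mathcal U_A/Z_m(A)$ when $m$ is at most an absolute constant.

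## 3 Related Work

### 3.1 Cones, rotations and eigensteps

Chalmers (1975) and Marsaglia and Olkin (1984) choose the basis vectors successively on the cone $\{o^\top Ao=0\}$. We keep this scheme, and our contribution is the law of each vector. Bendel and Mickey (1978) and Davies and Higham (2000) instead correct the diagonal by plane rotations, a method that Dhillon et al. (2005) extend to general diagonals. Holmes (1991) studies several models of random correlation matrices.

Cahill et al. (2013) parametrize frames by their eigensteps, which are the spectra of the leading principal submatrices of the Gram matrix. Belhadji et al. (2018) randomize this parametrization. None of these generators comes with a guarantee of uniformity.

### 3.2 The Hermitian case

Under the unitary Haar measure, the eigensteps are uniform on the Gelfand–Tsetlin polytope (Baryshnikov, 2001), and fixing the diagonal selects an affine slice. Leake, McSwiggen and Vishnoi (2021) use this polytope to sample exponential densities on unitary orbits. Faldet and Shonkwiler (2025) use it to sample complex unit-norm tight frames.

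In the real case, the density of the eigensteps contains inverse square roots of the gaps between interlacing eigenvalues (Neretin, 2003). It blows up on the boundary of the polytope, so the guarantees for log-concave sampling do not apply.

### 3.3 Rejection sampling and maximum entropy

We borrow two ideas. The first is that an upper bound on a partition function which is proved by induction can drive an exact rejection sampler. Huber (2006) did this for perfect matchings. The second is to estimate a volume through a maximum-entropy problem, as Barvinok and Hartigan (2010) did for polytopes.

## 4 Gaussian Vectors on a Cone

### 4.1 Definitions

Removing one basis vector leaves a problem of the same kind.

**Lemma 2.** Let $A\in\mathcal A_m$, and write $O=(O',o)$. Then
$$\mathcal U_A(dO)=\delta(o^\top Ao)\,do\;\mathcal U_{A_o}(dO').\tag{1}$$

For $A\in\mathcal A_m$ and $Q\succ0$, Fourier inversion and polar coordinates give
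$$\begin{aligned}z(Q,A):=\int_{\mathbb R}\det(Q+itA)^{-1/2}dt&=\frac{4\pi}{(2\pi)^{m/2}}\int e^{-g^\top Qg/2}\,\delta(g^\top Ag)\,dg\\&=\frac{4\pi}{m-2}\int (o^\top Qo)^{-(m-2)/2}\,\delta(o^\top Ao)\,do.\end{aligned}\tag{2}$$

**Definition 3 (Entropy).** We set
$$\Phi(Q,A)=\log z(Q,A)+\tfrac12\operatorname{Tr}(Q-I),\qquad H(A)=\inf_{Q\succ0}\Phi(Q,A).\tag{3}$$

By the Gaussian integral in (2), $\Phi$ is convex in $Q$ and is unchanged when a multiple of $A$ is added to $Q$.

**Lemma 4.** In any eigenbasis of $A$, the infimum is attained at some $Q=\operatorname{Diag}(q_j)\succ0$ with $\sum_j\lambda_j/q_j=0$. The probability measure
$$\nu_A(dg)\propto e^{-g^\top Qg/2}\,\delta(g^\top Ag)\,dg$$
has covariance $I$. Under $\nu_A$, the variable $g^\top Qg$ has law $\chi^2_{m-2}$ and is independent of $o=g/|g|$, whose law is
$$\pi_A(do)=\frac{4\pi e^{-H(A)-1}}{m-2}\,(o^\top Qo)^{-(m-2)/2}\,\delta(o^\top Ao)\,do.\tag{4}$$

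For each $A$ we fix such a basis and such a $Q$, measurably. We put $a_j=\lambda_j/q_j$ and order the indices so that $|a_1|\ge|a_2|\ge\cdots$. Let
$$p=60,\qquad \omega=\Big|\sum_{j>p}a_j\Big|+\Big(\sum_{j>p}a_j^2\Big)^{1/2},\qquad w_j=\lambda_j^2\,\frac{\partial\log D}{\partial(\lambda_j^2)}.$$
Note that $\sum_jw_j=3$. With the convention $0/0=0$, define
$$\vartheta(x)=\frac1{\omega^2}\sum_{j>p}\lambda_j^2x_j^2+\frac1\omega\Big|\sum_{j>p}\lambda_jx_j^2\Big|,\qquad \theta(x)=\vartheta(x)+\sum_{j\le p}x_j^2+\sum_jw_jx_j^2.$$

**Definition 5 (Light vectors).** A unit vector $o$ with $o^\top Ao=0$ is *light* for $A$ if $\theta(o)\le\eta$, where $\eta$ is a small absolute constant.

### 4.2 Sampling one vector at a time

The sampler uses further absolute constants $m_0,K,K_0,K_1,b_{m_0}$, provided by Proposition 6. Set
$$b_m=\frac{e(m-2)}{4\pi}\Big(1+\frac{K_1}m\Big)b_{m-1},\qquad h_m(A)=b_m\,e^{(m-1)H(A)}D(A)^{-K},$$
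$$\mathsf K_A(do)=\mathbf 1_{\{o\text{ light}\}}\,\frac{h_{m-1}(A_o)}{h_m(A)}\,\delta(o^\top Ao)\,do.$$
A draw from a measure of mass $s\le1$ *fails* with probability $1-s$.

> **Algorithm 1.** Input: $A_d=A\in\mathcal A_d$, with $\|A\|=1$ and $d>m_0$. Repeat the following trial until no step fails.
>
> 1. For $m=d,\dots,m_0+1$, draw $o_m$ from $\mathsf K_{A_m}$ and set $A_{m-1}=(A_m)_{o_m}$.
> 2. Draw $(o_1,\dots,o_{m_0})$ from $\mathcal U_{A_{m_0}}/h_{m_0}(A_{m_0})$.
> 3. Let $n_m$ be the number of vectors among $o_1,\dots,o_m$ that are light for $A_m$. Continue with probability $\prod_{m>m_0}(m-K_0)/n_m$, and fail otherwise.
> 4. Return $o_1,\dots,o_d$ in a uniformly random order.

For $d\le m_0$, we call the fixed-size subroutine directly.

### 4.3 Motivations

The vectors of a uniform basis lie on the cone of $A$, and they are isotropic because they are exchangeable. The law $\nu_A$ has maximal entropy among the laws with these two properties. If the vectors behaved independently, each would contribute a factor $d\,e^{H(A)}/4\pi$ to $Z_d(A)$. We show that this prediction is consistent with the recursion (1) up to a relative error $O(1/m)$. These errors accumulate only to a polynomial factor.

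The estimate needs the removed vector to be light. Every admissible basis has only boundedly many other vectors, so we can always postpone them. Steps 3 and 4 remove the resulting bias.

## 5 Main Results

### 5.1 Volume bounds and exact sampling

First, the steps of Algorithm 1 are well defined for every spectrum.

**Proposition 6.** The constants can be chosen, with $m_0>K_0$, so that the following hold.

(a) If $A\in\mathcal A_m$ and $m>m_0$, then every orthonormal basis on the cone of $A$ has at most $K_0$ vectors that are not light. For light $o$, we have $A_o\in\mathcal A_{m-1}$.

(b) For such $A$, the measure $\mathsf K_A$ has mass at most 1 and can be sampled at a cost polynomial in $m$.

(c) If $A\in\mathcal A_{m_0}$ and $\|A\|\le1$, then $Z_{m_0}(A)\le h_{m_0}(A)$.

This gives an upper bound on the volume. The bound turns out to be tight.

**Theorem 7.** Let $d\ge5$, $A\in\mathcal A_d$ and $\rho(A)\ge\rho_0>0$. Then
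$$d^{-C(\rho_0)}\le Z_d(A)\Big(\frac{d\,e^{H(A)}}{4\pi}\Big)^{-(d-1)}\le d^{C(\rho_0)}.$$

**Theorem 8.** For every $d\ge5$ and every $A\in\mathcal A_d$ of unit norm, the output of Algorithm 1 has exactly the law $\mathcal U_A/Z_d(A)$. If $\rho(A)\ge\rho_0$, its expected cost is at most $d^{C(\rho_0)}$.

There is no assumption on multiplicities, gaps or decay of the eigenvalues. The condition on $\rho$ only excludes spectra close to $(t,-t,0,\dots,0)$. For correlation matrices it holds automatically, except near the identity.

**Corollary 9.** Let $d\ge5$. A uniform $d\times d$ correlation matrix with any prescribed spectrum satisfying $\|\Lambda-I\|\ge2$ can be sampled exactly at expected cost $d^C$, with $C$ absolute.

The success probability of a trial is $Z_d(A)$ times a known factor; see (11). Repeating trials therefore also estimates the volume within relative error $\varepsilon$, with probability at least $3/4$, at cost $d^{C(\rho_0)}\varepsilon^{-2}$.

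### 5.2 Subspaces with prescribed leverage scores

We now let the diagonal vary. Rows with equal leverage scores form a block to which the previous results apply. The blocks interact only through their $k\times k$ Gram matrices, and the volume formula makes this interaction log-concave.

For a $k\times k$ matrix $S\succ0$ of trace $m$, let $A(S)=(S\oplus0)-I_m$.

**Proposition 10.** There is an absolute constant $K_2$ such that, for $m\ge K_2k$, the function
$$\Psi_m(S)=(m-1)H(A(S))+\tfrac12(m-k-1)\log\det S$$
is concave on $\{S\succ0:\operatorname{Tr}S=m\}$.

**Theorem 11.** Let $\ell\in\mathbb R_+^d$ have sum $k$. Suppose that its nonzero entries take $J$ distinct values, each at least $K_2k$ times. Then a uniform $V\in\mathbb R^{d\times k}$ with leverage scores $\ell$ can be sampled within total variation distance $\varepsilon$, at expected cost $(d^J/\varepsilon)^C$. The output satisfies all the constraints exactly.

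The exponent does not depend on $k$, and the ratios between the levels are arbitrary. For $J=2$, the profile has a group of important columns and a tail of nearly negligible ones. This is the approximately sparse situation studied by Belhadji et al. (2018).

## 6 Conclusion

We have shown that the uniform measure on real correlation matrices with a given spectrum can be sampled exactly at polynomial cost, away from one degenerate family of spectra. Its volume is given by a maximum-entropy problem, and concavity of this entropy extends the method to leverage scores with a few levels.

These are complexity results. The exponents are large, and we have not analysed rounding errors or run experiments. The main remaining question is that of an arbitrary diagonal, such as leverage scores that decay like a power law.

## Appendix A. Quadratic forms in Gaussian variables

### A.1 A contour integral

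Let $a\in\mathbb R^m$ have sum zero and decreasing moduli, with $a_3\ne0$. Put
$$\mu=\sum_{j>p}a_j,\quad \beta^2=\sum_{j>p}a_j^2,\quad \omega=|\mu|+\beta,\quad \omega'=|a_3|+\omega,\quad L=\log(2+|a|/\omega').$$
Note that $\omega'\le C|a|$. Call $a$ *thin* if $\omega'/|a|$ is below a small absolute constant. In that case $a_1$ and $a_2$ have opposite signs and moduli $\asymp|a|$. Otherwise $L\asymp1$.

Let $\phi(\zeta)=\prod_j(1+\zeta a_j)^{-1/2}$ and $\mathcal I(a)=\int\phi(it)\,dt$. Then $\mathcal I(a)/4\pi$ is the value at 0 of the continuous density of $\sum_ja_j\gamma_j^2$, where $\gamma$ is standard Gaussian.

We move the integration to the contour
$$\zeta(t)=it+\operatorname{sgn}(\mu)\min\big(|t|,1/(2\beta)\big).$$
This is allowed because the singularities of $\phi$ are real and nonzero, and $\phi$ decays at infinity. Square roots are continued from $t=0$. On the contour,
$$|1+\zeta x|\ge\max(1,|\zeta x|)/\sqrt2\qquad\text{for all real }x.\tag{5}$$
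Write
$$r_j=(1+\zeta a_j)^{-1},\qquad T=1+|t|\omega,\qquad n(t)=\sum_j\min(1,t^2a_j^2),$$
and define the complex average $\langle f\rangle=\mathcal I(a)^{-1}\int f\,\phi\,d\zeta/i$.

**Lemma 12.**

(a) $\mathcal I(a)\asymp L/|a|$.

(b) $\langle r_j\rangle\asymp1/L$ for $j\le2$, and $\langle r_j\rangle\asymp1$ for $j\ge3$. Also $\langle r_jr_l\rangle\ge c/L$.

(c) If $|f|\le T^{12}e^{C\sqrt{n(t)}}$, then $\langle f\rangle=O(1)$ and $\langle fr_j\rangle=O(\langle r_j\rangle)$.

*Proof.* We start with upper bounds. Let $x=\operatorname{Re}\zeta$. For $j>p$ we have $|xa_j|\le1/2$, so
$$|1+\zeta a_j|^2\ge(1+xa_j)^2(1+4t^2a_j^2/9),\qquad \sum_{j>p}\log(1+xa_j)\ge|x\mu|-\tfrac14.$$
Using (5) for $j\le p$, and setting $\Omega=\prod_{j\le3}(1+|ta_j|)^{-1/2}$, we get
$$|\phi|\le C\,\Omega\,e^{-|x\mu|/2}\prod_{j\ge4}(1+ct^2a_j^2)^{-1/4}.$$

The square root of the last product is at most $Ce^{-cn(t)}$. It is also at most $C(1+|t|\beta)^{-14}$, because $e_{56}(a_4^2,a_5^2,\dots)\ge\beta^{112}/56!$. Since $(1+|x\mu|)(1+2|t|\beta)\ge T$, we obtain
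$$|\phi|\le C\,\Omega\,T^{-14}e^{-cn(t)}.$$

Moreover, $\int\Omega T^{-2}dt\le CL/|a|$. Indeed, if $a$ is not thin, then $|a_3|$ or $\omega$ is at least $c|a|$. If $a$ is thin, the integrand is at most $C(1+|t||a|)^{-1}(1+|t|\omega')^{-1/2}$. In the thin case, an extra factor $|r_1|$ or $|r_2|$ lowers the bound to $C/|a|$.

For the lower bounds, note that $\mathcal I(a)\langle r_j\rangle=\mathcal I(a,a_j,a_j)$, and similarly for $\langle r_jr_l\rangle$. So we consider $X=\sum_ja_j\gamma_j^2$ with at most four independent terms appended.

The variable $X$ is centred and has bounded kurtosis. It therefore falls in each of the intervals $\pm[c|a|,C|a|]$ with probability at least $c$. This remains true after appending terms, since they are small with probability at least $c$. Linear combinations of independent $\chi^2$ variables are self-decomposable, and self-decomposable laws are unimodal (Yamazato, 1978). Hence the density at 0 is at least $c/|a|$.

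Suppose now that $a$ is thin and that only entries of index at least 3 are appended. By the convolution formula, the density of $a_1\gamma_1^2+a_2\gamma_2^2$ at $y$ is at least $c|a|^{-1}\log(|a|/|y|)$. The sum of the other terms is $O(\omega')$ with probability at least $1/2$. The density at 0 is thus at least $cL/|a|$.

These upper and lower bounds give (a), (b) and (c). ∎

### A.2 The optimal Gaussian

*Proof of Lemma 4.* Minimize $\Phi$ over diagonal $Q\succeq0$, using the Gaussian integral in (2). The function is lower semicontinuous. It is coercive because $z(Q,A)\ge(\operatorname{Tr}Q)^{-(m-2)/2}z(I,A)$. So a minimizer exists.

The integral is infinite if $q_j=\lambda_j=0$ for some $j$. It is also infinite if $q_j=q_l=0$ with $\lambda_j\lambda_l<0$. Adding a small multiple of $A$ therefore makes the minimizer positive definite. Maximizing $\det(Q+\tau A)$ over the interval where $Q+\tau A\succ0$ then gives $\sum_j\lambda_j/q_j=0$.

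Stationarity reads $\mathbb E g_j^2=1$, and sign symmetry gives covariance $I$. By convexity, $Q$ is optimal among all positive definite matrices. Polar coordinates give the law of $g^\top Qg$ and its independence from $o$. Thus $\operatorname{Tr}Q=m-2$ and $z(Q,A)=e^{H(A)+1}$, which gives (4). ∎

We now apply Section A.1 to $a_j=\lambda_j/q_j$. We write $N_j=q_j+\zeta\lambda_j$, and from here on $\gamma=Q^{1/2}g$ with $g\sim\nu_A$. If $\omega=0$, then $\lambda_j=0$ and $N_j=1$ for $j>p$, and all estimates on these indices are trivial.

**Lemma 13.**

(a) $q_j=\langle r_j\rangle$ and $\langle N_j^{-1}\rangle=1$. Each $j$ satisfies $q_j\ge c$ or $q_j|\lambda_j|\ge c\omega$.

(b) $|r_j-1|+|q_j-1|\le CT\min(1,|a_j|/\omega)$. For $j>p$,
$$N_j^{-1}-1=(\langle\zeta\rangle-\zeta)\lambda_j+O(T^2\lambda_j^2/\omega^2),\qquad q_j-1=-\langle\zeta\rangle\lambda_j+O(\lambda_j^2/\omega^2),$$
where $|\langle\zeta\rangle|\le C/\omega$.

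(c) $\|Q-I\|\le C$, $\;e^{H(A)}\asymp L/\|A\|$, and $\rho(A)\le CLe^{-L}$.

(d) Let $B$ be complex symmetric with $\|B\|\le1/4$, and let $r=\operatorname{Diag}(r_j)$. Then
$$\Delta_B:=\det(I+Br)^{-1/2}e^{\operatorname{Tr}B/2}=O\big(e^{C\sqrt{n(t)}}\big).$$
If $B$ is real, then $\mathbb E\,e^{-(\gamma^\top B\gamma-\operatorname{Tr}B)/2}=\langle\Delta_B\rangle\le C$. If $B$ is also diagonal, this expectation remains bounded after inserting a factor $g_j^2$.

*Proof.* (a) The identities restate $\mathbb Eg_j^2=1$. By Lemma 12, $q_j$ can only be small when $a$ is thin and $j\le2$. In that case $q_j|\lambda_j|\asymp|a|/L^2\ge c\omega'$.

(b) We have $|\zeta|\le2T/\omega$, and
$$|r_j-1|\le C\min(1,|\zeta a_j|),\qquad r_j=1-\zeta a_j+\zeta^2a_j^2r_j.$$
Average these relations with Lemma 12(c). Then use $N_j^{-1}-1=(r_j-q_j)/q_j$ and $a_j=\lambda_j+O(\lambda_j^2/\omega)$ for $j>p$.

(c) The first bound follows from (b) at $t=0$. Together with $\operatorname{Tr}Q=m-2$ and Lemma 12(b), it gives $\det Q\asymp L^{-2}$. Also $\|A\|\asymp|a|/L$. Therefore
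$$e^{H(A)+1}=(\det Q)^{-1/2}\mathcal I(a)\asymp L/\|A\|.$$
By (b), both the sum and the Euclidean norm of $(\lambda_j)_{j\ge3}$ are $O(\omega')$. Hence $\rho(A)\le C\omega'/\|A\|\le CLe^{-L}$.

(d) We have $\log\det(I+Br)=\operatorname{Tr}B+\operatorname{Tr}B(r-I)+O(1)$ and $\|r-I\|\le C\sqrt{n(t)}$. Inserting $g_j^2$ multiplies $\Delta_B$ by $q_j^{-1}r_j/(1+B_{jj}r_j)$. Both expectations are then bounded by Lemma 12(c). ∎

In particular, a lower bound on $\rho(A)$ bounds $L$, and then $q_j\asymp1$ for every $j$.

## Appendix B. Proofs

### B.1 Technical lemmas

*Proof of Lemma 2.* Let $M=O^\top AO$ have zero diagonal. A rotation in the plane $(i,j)$ moves the diagonal in the direction $M_{ij}(e_i-e_j)$. So $O$ is a regular point exactly when the graph of nonzero entries of $M$ is connected.

We claim that for any traceless $A\ne0$, the singular points have codimension greater than $m-1$ among all bases. Suppose the graph has $b\ge2$ components. They span $A$-invariant subspaces, on each of which $A$ is traceless. Such decompositions form finitely many orbits of the centralizer of $A$.

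The bases adapted to one orbit have codimension $s$, the number of pairs of eigenvectors that lie in different subspaces and have different eigenvalues. One subspace carries eigenvalues of both signs, so $s\ge2(b-1)$. The zero diagonal imposes $m-b$ further independent conditions. The total codimension is at least $m+b-2>m-1$, which proves the claim.

If $A$ has rank at least 3, then $A_o\ne0$ for every $o$. By the claim, the bases for which $O'$ is singular form a set of lower dimension, which is $\mathcal U_A$-null. Elsewhere, (1) is Fubini's theorem for the coarea measure. ∎

**Lemma 14.** Fix $m\ge5$, and let the constants depend on $m$. For $A\in\mathcal A_m$ with $\|A\|\le1$,
$$c\|A\|^{1-m}\le Z_m(A)\le CD(A)^{-C}.$$

*Proof.* Let $W(A)=\int\delta(o^\top Ao)\,do$. By (2) and Lemma 12(a) with $a=\lambda$,
$$c\le\|A\|\,W(A)\le C\log(2+1/D(A))\tag{6}$$
in dimensions 3 to $m$. In dimension 2, $\|A\|W(A)$ is constant. Consider the chain $A_m=A,A_{m-1},\dots,A_2$ in which each removed vector is drawn from $\delta(o^\top A_jo)\,do/W(A_j)$.

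*Step 1: negative moments on the cone.* Let $F$ be a homogeneous polynomial of fixed degree $n$. Let $\operatorname{dist}(F)$ be its distance to the multiples of $x^\top Ax$, for a rotation-invariant inner product. We claim that in dimensions 3 to $m$, for small $\alpha>0$,
$$\mathbb E|F(o)|^{-\alpha}\le C\big(D(A)^C\operatorname{dist}(F)\big)^{-\alpha}.\tag{7}$$

By Jensen's inequality it suffices to treat one value of $\alpha$. A linear change of variables, with norm and inverse norm at most $C/D(A)$, turns $x^\top Ax$ into $x_1x_2-q(x')$. Here $x'=(x_3,x_4,\dots)$ and $q=\pm x_3^2+\sum_{j>3}c_jx_j^2$, with $|c_j|\le1$.

By homogeneity we may integrate over the part of the cone in $[-1,1]^m$. There the measure is $dx_1dx'/|x_1|$ on $\{|q|\le|x_1|\}$. Since $\{|q|\le s\}$ has volume $O(\sqrt s)$, this weight is bounded in $L^{5/4}$.

On this region $|F|\ge|\tilde F|$, where $\tilde F=x_1^nF(x_1,q/x_1,x')$ is a polynomial. The kernel of $F\mapsto\tilde F$ consists of the multiples of the irreducible form $x_1x_2-q$. By compactness in the $c_j$, the norm of $\tilde F$ is at least $c$ times the distance from $F$ to that kernel.

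Polynomials of fixed degree and unit norm have a uniformly bounded small negative moment on the cube (Carbery and Wright, 2001). Hölder's inequality now gives (7).

*Step 2: iteration.* We define nonnegative orthogonally invariant polynomials $P_j$ on traceless $j\times j$ matrices. Let $P_3=D$. Given $P_{j-1}$, write it in terms of traces of powers, and homogenize $o\mapsto P_{j-1}(A_o)$ into a polynomial $F_A$. Let $P_j(A)$ be $D(A)$ times the Gram determinant of $F_A$ and the monomial multiples of $x^\top Ax$ of the same degree.

Then $P_j\le CD\operatorname{dist}(F_A)^2$. By (7) and induction, for small $\alpha$,
$$\mathbb E\prod_{j=3}^mD(A_j)^{-\alpha}\le CP_m(A)^{-C\alpha}.\tag{8}$$

*Step 3: $P_m>0$ on $\mathcal A_m$.* We have $P_j(A)>0$ as soon as $D(A)>0$ and $P_{j-1}(A_o)>0$ for some $o$ on the cone. Every traceless operator has an orthonormal basis on its cone. So it suffices to find a traceless nonsingular compression of $A$ of dimension 3.

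Order the eigenvalues decreasingly, and assume $\lambda_2>0$ by changing sign if needed. The spectra $s_1\ge s_2\ge s_3$ of the compressions are exactly those with $\lambda_{i+m-3}\le s_i\le\lambda_i$ (Fan and Pall, 1957). A zero-diagonal form of $A$ has a nonzero principal $3\times3$ block. If this block is singular, its spectrum is $(s,0,-s)$ with $s>0$.

We can then raise the middle eigenvalue slightly and lower another by the same amount, unless $s=\lambda_{m-2}$ and $-s=\lambda_m$. That case would give $\operatorname{Tr}A\ge(m-4)s>0$, so it cannot occur.

Thus $D$ vanishes wherever $P_m$ does. By Łojasiewicz's inequality (Bochnak et al., 1998, Corollary 2.6.7), $P_m\ge cD^C$ on the unit ball.

*Step 4: conclusion.* By (8), almost surely every $A_j$ with $j\ge3$ has rank at least 3. Iterating (1) gives $Z_m(A)=\mathbb E\prod_{j=2}^mW(A_j)$, and (6) gives the lower bound.

For the upper bound, assume $\|A\|=1$ by homogeneity. Some entry of $M=O^\top AO$ has modulus at least $1/m$. By permutation invariance,
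$$Z_m(A)\le m^2\,\mathcal U_A(|M_{12}|\ge1/m).$$
On this event $\|A_j\|\ge1/m$ for all $j$, and (6) and (8) conclude. ∎

The next lemma is the central estimate. It is uniform over $\mathcal A_m$, however small $\rho(A)$ is. Put $\chi(x)=\vartheta(x)+\sum_{j\le p}q_jx_j^2$, so that $\chi\le C\theta$.

**Lemma 15.** Let $m>p+1$ and $A\in\mathcal A_m$. Let $o$ be a unit vector on the cone of $A$, with $\theta(o)$ below a small absolute constant. Then $D(A_o)\ge(1-2\theta(o))D(A)$, and there is $Q'\succ0$ on $o^\perp$ such that
$$\Phi(Q',A_o)=H(A)-\tfrac12\log(o^\top Qo)+O\big(\theta(o)\chi(o)\big).\tag{9}$$

*Proof.* We have $D(A)=\|\wedge^3A\|^2$. Let $P$ be the orthogonal projection onto the trivectors of the form $o\wedge\cdot$. Then
$$D(A_o)\ge D(A)-2\|P\wedge^3A\|^2=\Big(1-2\sum_jw_jo_j^2\Big)D(A).$$

Write $o=y+\sqrt\kappa\,u$. Here $y$ is supported on the first $p$ coordinates, $u$ is a unit vector supported on the others, and $\kappa=1-|y|^2$. Let $\tilde y=y/\sqrt\kappa$.

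The orthogonal projection $\Pi$ onto $u^\perp$ maps $o^\perp$ bijectively onto $u^\perp$. Its inverse is $x\mapsto x-(x^\top\tilde y)u$, with Gram determinant $1/\kappa$. Let $Q'$ be the form $x\mapsto(\Pi x)^\top Q(\Pi x)$ on $o^\perp$. In the coordinates of $u^\perp$, the form of $A_o$ is $\Pi A\Pi+E$, where
$$E=\alpha\tilde y\tilde y^\top-\tilde yb^\top-b\tilde y^\top,\qquad \alpha=u^\top Au,\qquad b=\Pi Au.$$
With $\vartheta=\vartheta(o)$, we have $|\alpha|\le2\omega\vartheta$ and $|b|^2\le2\omega^2\vartheta$.

Let $N=Q+\zeta A$, and let $N_*$ be its compression to the vectors of $u^\perp$ whose first $p$ coordinates vanish. By (5), $|x^*N_*x|\ge c|x|^2$ for complex $x$. So $N_*^{-1}$ is bounded in operator norm. Taking Schur complements gives
$$z(Q',A_o)=\kappa^{-1/2}z(Q,A)\,\langle R\rangle,\qquad R=\big(v\,(1+\xi\psi)\big)^{-1/2},$$
where
$$v=u^\top N^{-1}u,\qquad \psi=\tilde y^\top N^{-1}\tilde y,\qquad \xi=\zeta\alpha-\zeta^2b^\top N_*^{-1}b.$$
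Lemma 13(a) gives $|t|\omega/|N_j|\le CT$ for every $j$. Together with Lemma 13(b), this yields
$$\langle v\rangle=1,\quad |v-1|\le C\vartheta T^2,\quad |\xi|\le C\vartheta|t|\omega T,\quad |\xi\psi|\le C\vartheta|y|^2T^2.\tag{10}$$

We also need a crude bound on $R$ for large $t$. Take $t>0$, by symmetry. Since $\operatorname{Im}(\zeta/N_j)=tq_j/|N_j|^2$, we have $|v|\ge cT^{-2}$.

We next show that $|1+\xi\psi|\ge cT^{-3}$. We may assume $|\xi\psi|\ge1/2$. Choose $j\le p$ with $\tilde y_j^2/|N_j|\ge|\psi|/p$. Then $|N_j|\le Ct\omega T$ by (10). This gives $|\lambda_j|\le C\omega T$, and so $q_j\ge c/T$ by Lemma 13(a). Both $1/(\zeta\psi)$ and $\xi/\zeta$ have nonpositive imaginary part. Hence
$$|1+\xi\psi|\ge\frac{\operatorname{Im}(\zeta\psi)}{|\zeta\psi|}\ge\frac{cq_j}{|N_j|}\ge cT^{-3}.$$

Thus $|R|\le CT^3$ everywhere. It follows that
$$R=1-\tfrac12(v-1)+O(\vartheta\theta T^7).$$
Indeed, on the interval where $\vartheta T^2$ is small, this is a Taylor expansion based on (10). Elsewhere it holds because $T^3\le C\vartheta^2T^7$. By Lemma 12(c), $\langle R\rangle=1+O(\vartheta\theta)$.

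Finally, $\operatorname{Tr}Q'=\operatorname{Tr}Q-y^\top Qy-u^\top Qu$. Lemma 13(b) gives $u^\top Qu=1+O(\vartheta)$, and therefore
$$y^\top Qy+u^\top Qu-1=\log(o^\top Qo/\kappa)+O(\theta\chi).$$
Substituting in (3), the terms $\log\kappa$ cancel and we obtain (9). ∎

### B.2 Proof of Proposition 6

Let $\chi_\pm$ be the two quadratic forms obtained from $\chi$ by replacing the absolute value with a sign. For a small constant $c_1$, put
$$G(g)=\Big(1+\sum_{j\le p}g_j^2+\sum_jw_jg_j^2\Big)\sum_\pm e^{c_1\chi_\pm(g)}.$$
As diagonal forms in $\gamma$, the $\chi_\pm$ have bounded trace and Frobenius norm. So $\mathbb E\,G\le C$ under $\nu_A$, by Lemma 13(d).

On the other hand, $G\ge c\,\theta\,e^{c_1\chi/2}$. By Lemma 4 and $Q\preceq CI$, we have $|g|^2\ge cm$ with probability at least $1/2$ given $o$. Hence
$$\mathbb E[G\mid o]\ge c\,m\,\theta(o)\,e^{c_2m\chi(o)}.$$
Fix $\eta\le1/4$ small enough for Lemma 15, and such that $C_*\eta\le c_2$, where $C_*$ is the constant in (9).

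(a) The four quadratic forms that define $\theta$ have bounded Frobenius norm. So $\sum_i\theta(o_i)^2\le C$ in every orthonormal basis, and we take $K_0=\lceil C/\eta^2\rceil$. For light $o$, Lemma 15 gives $D(A_o)>0$. We fix $m_0=2K_0+p+2$.

(c) Lemma 13(c) gives $e^{H(A)}\ge c$ when $\|A\|\le1$. Lemma 14 then provides $K$ and $b_{m_0}$.

(b) Use (4), Lemma 15 and $H(A_o)\le\Phi(Q',A_o)$. For light $o$,
$$\Big(1+\frac{K_1}m\Big)\frac{d\mathsf K_A}{d\pi_A}\le e^{C_*m\theta\chi}(1-2\theta)^{-K}\le1+C\theta e^{c_2m\chi}\le1+\frac{C'}m\mathbb E[G\mid o].$$
The middle inequality follows from convexity in $\theta\in[0,\eta]$. Choose $K_1\ge C'\sup_A\mathbb E\,G$. Then $\mathsf K_A$ is dominated by the angular part of
$$\frac{1+C'G/m}{1+K_1/m}\;\nu_A,$$
a measure of mass at most 1.

This measure is a mixture of $O(m)$ laws. In each, the $g_j^2$ are independent gamma variables conditioned on $\sum_j\lambda_jg_j^2=0$, and the signs are uniform. Our subroutines give the mixture weights and draw the coordinates one after another. We then accept $o=g/|g|$ with probability equal to the ratio of the two angular densities. This ratio is computable, since $\mathbb E[G\mid o]$ is an explicit $\chi^2$ integral. ∎

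### B.3 Proofs of Theorems 7 and 8

#### B.3.1 The law of the output

By (1), Steps 1 and 2 produce the measure $\mathcal U_A/h_d(A)$, restricted to the bases in which $o_m$ is light for $A_m$ for all $m>m_0$.

Fix an unordered basis on the cone. Remove its vectors one at a time, each chosen uniformly among those that are currently light, until $m_0$ remain. By Proposition 6(a), this never gets stuck. So the products $\prod_{m>m_0}1/n_m$ sum to 1 over the admissible removal orders.

Since $\mathcal U_A$ is permutation invariant, one full trial outputs the measure
$$\frac{\mathcal U_A}{h_d(A)}\prod_{m=m_0+1}^d\Big(1-\frac{K_0}m\Big).\tag{11}$$
This proves exactness.

The product in (11) is at least $d^{-C}$, and $b_d=d^{O(1)}(d/4\pi)^{d-1}$ by Stirling's formula. Let $\tau$ be the norm of the spectrum without its two entries of largest modulus. For $\|A\|=1$, we have $\rho(A)\le(1+\sqrt d)\tau$ and $\tau^6/6\le D(A)\le1$. Hence $h_d(A)$ is within a factor $d^{C(\rho_0)}$ of $(d\,e^{H(A)}/4\pi)^{d-1}$.

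The mass of (11) is at most 1, which proves the upper bound of Theorem 7 by homogeneity. For $d\le m_0$ we use Lemma 14 instead. It remains to prove the lower bound, which will also bound the expected number of trials.

#### B.3.2 A reverse inequality

From here to the end of Section B.3, constants may depend on a lower bound for $\rho$. Thus $q_j\asymp1$ for all $j$, and $\omega\le C|a|\asymp\|A\|$.

**Lemma 16.** In the setting of Lemma 15, if $\theta(o)$ is below a small constant $\eta'$, then
$$H(A_o)\ge H(A)-\tfrac12\log(o^\top Qo)-C\theta(o)^2.$$

*Proof.* For symmetric $B$, put $Q_B=Q^{1/2}(I+B)Q^{1/2}$.

*Step 1: strong convexity.* We show that, for small real $B$ orthogonal to $\operatorname{Diag}(a)$,
$$\Phi(Q_B,A)\ge H(A)+c\|B\|^2.\tag{12}$$
By Lemma 13(c,d), the function $\Phi(Q_B,A)-H(A)$ is bounded and analytic on a complex ball of constant radius. Its gradient vanishes at 0. So it suffices to prove $\operatorname{Var}(\gamma^\top B\gamma)\ge c\|B\|^2$.

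By Lemma 12(b), $\mathbb E\gamma_j^2\gamma_l^2\ge c$ for $j\ne l$. Together with sign symmetry, this handles the off-diagonal part of $B$.

Let $x\perp a$ be the diagonal of $B$, and put
$$F=\sum_jx_j(\gamma_j^2-1),\qquad U=\sum_ja_j^2\gamma_j^2,\qquad U'=\sum_ja_jx_j\gamma_j^2.$$
The vector field $Y_j=(x_jU-a_jU')\gamma_j$ preserves $\sum_ja_j\gamma_j^2$. On the cone it satisfies $\gamma\cdot Y-\operatorname{div}Y=UF$. Gaussian integration by parts therefore gives
$$\mathbb E[UF(F-\mathbb EF)]=\mathbb E[Y\cdot\nabla F]=2\sum_{j<l}(a_lx_j-a_jx_l)^2\,\mathbb E\gamma_j^2\gamma_l^2\ge c|a|^2|x|^2.$$
Lemma 13(d) gives $\mathbb EU^4\le C|a|^8$ and $\mathbb EF^4\le C|x|^4$. By Hölder's inequality, $\operatorname{Var}F\ge c|x|^2$. This proves (12).

*Step 2: comparison of the two programs.* We use the notation of Lemma 15 and restrict to $B$ with $BQ^{1/2}u=0$. Define $Q'_B$ from $Q_B$ as $Q'$ was defined from $Q$. Every symmetric form on $o^\perp$ arises in this way.

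Let $B$ be complex with $\|B\|\le1/4$. Put $N=Q_B+\zeta A$, and let $N_u$ be its compression to $u^\perp$. By (5), both $N_u$ and $N_u+\zeta E$ have inverses of bounded operator norm. Moreover,
$$u^\top Nu=1+O(\theta T),\qquad |\Pi Nu|^2\le C\theta T^2,\qquad \|\zeta E\|\le C\theta T,$$
and $E$ has rank at most 2. It follows that
$$R_B:=\big(\det N/\det(N_u+\zeta E)\big)^{1/2}=1+O(\theta T^4).$$

Consequently, the difference
$$\Phi(Q'_B,A_o)-\Phi(Q_B,A)=\log\frac{\langle R_B\Delta_B\rangle}{\langle\Delta_B\rangle}-\frac12\log\kappa-\frac12\big(y^\top Q_By+u^\top Qu-1\big)$$
is analytic and $O(\theta)$ on a complex ball of constant radius. By Cauchy's estimate, it is $C\theta$-Lipschitz on a smaller ball. For small real $B\perp\operatorname{Diag}(a)$, (12) now gives
$$\Phi(Q'_B,A_o)\ge\Phi(Q',A_o)+c\|B\|^2-C\theta\|B\|.$$
When $\theta$ is small, the left side thus has a local minimum within this hyperplane, with value at least $\Phi(Q',A_o)-C\theta^2$.

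The function is constant along $B_0=Q^{-1/2}(\Pi A\Pi+E)Q^{-1/2}$, which corresponds to adding multiples of $A_o$. This direction is transversal to the hyperplane, because $\|B_0-\operatorname{Diag}(a)\|\le C|a|\sqrt\theta$. So the local minimum is a critical point of $\Phi(\cdot,A_o)$, and its value is $H(A_o)$ by convexity. We conclude with (9). ∎

#### B.3.3 The lower bound

Run the chain $A_d=A$, $A_{m-1}=(A_m)_{o}$, with $o\sim\pi_{A_m}$. We first show that it is likely to keep $\rho$ bounded below. Define
$$X(A)=\big(\operatorname{Tr}A^j/\|A\|^j\big)_{j=3,4,6}-\big(0,\tfrac12,\tfrac14\big).$$
Then $c\rho^2\le|X|\le C\rho$, with absolute constants. The upper bound holds because $X$ is Lipschitz on the unit sphere and vanishes where $\rho$ does.

For the lower bound, take $\|A\|=1$ and note that $\sum_j\lambda_j^2(\lambda_j^2-\frac12)^2\le2|X|$. The spectrum is thus within $C\sqrt{|X|}$ of a vector with entries in $\{0,\pm2^{-1/2}\}$. When $|X|$ is small, the norm and the third power sum force this vector to have exactly two nonzero entries, of opposite signs.

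Stop the chain when $|X(A_m)|<|X(A)|/2$, or when a vector with $\theta>\eta'$ is drawn. Before then $\rho(A_m)\ge c\rho_0^2$, and we take the constants accordingly.

Consider one step, normalized so that $\|A\|=1$. Lemma 13(d) gives $\mathbb E\,\theta(g)^2\le C$. By Lemma 4,
$$\mathbb E\,\theta(o)^2\le C/m^2.\tag{13}$$
We have $o^\top Ao=0$ and $|Ao|^2\le C\theta$. So, for $2\le j\le6$,
$$\operatorname{Tr}A_o^j=\operatorname{Tr}A^j-j\,o^\top A^jo+O(\theta^2).$$
Lemma 4 gives $\mathbb E[oo^\top/o^\top Qo]=I/(m-2)$, and Lemma 13(b) gives $o^\top Qo=1+O(\theta)$. Hence
$$\mathbb E\operatorname{Tr}A_o^j=\Big(1-\frac j{m-2}\Big)\operatorname{Tr}A^j+O(m^{-2}).$$

To first order this is a rescaling, which leaves $X$ unchanged. The increment of $X$, set to zero when $\theta>\eta'$, therefore has mean and second moment $O(m^{-2})$.

By Doob's inequality and (13), there is a constant $m_1$ such that the chain reaches dimension $m_1$ without stopping with probability at least $1/2$. By Markov's inequality, with probability at least $1/4$ it also satisfies $\sum_mm\,\theta(o_m)^2\le C\log d$.

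Put $Y_m(A)=Z_m(A)e^{-(m-1)H(A)}$. Combining (1), (4) and Lemma 16 gives
$$Y_m(A)\ge\frac{e(m-2)}{4\pi}\;\mathbb E\Big[\mathbf 1_{\{\theta\le\eta'\}}\,e^{-Cm\theta^2}\,Y_{m-1}(A_o)\Big].$$
For $5\le m\le m_1$, Lemmas 14 and 13(c) give $Y_m\ge c$. Iterating on the event above, we obtain $Y_d(A)\ge d^{-C}(d/4\pi)^{d-1}$.

This completes the proof of Theorem 7. The mass of (11) is then at least $d^{-C(\rho_0)}$, which completes the proof of Theorem 8. ∎

*Proof of Corollary 9.* Let $A=\Lambda-I$ and $\rho=\rho(A)$. The eigenvalues of $A/\|A\|$ are at least $-1/2$. Let $\pm t$ be the extreme eigenvalues of a nearest traceless operator of rank at most 2. Then $t\le\frac12+\rho$ and $\sqrt2\,t\ge1-\rho$. Hence $\rho\ge1/9$, and Theorem 8 applies. ∎

### B.4 Proof of Proposition 10

The operator $A=A(S)$ satisfies $A\succeq-I$ and has the eigenvalue $-1$ with multiplicity $m-k$. For large $K_2$, this gives $\rho(A)\ge1/9$, $q_j\asymp1$ and $\omega\ge c\sqrt m$. In particular, $H(A(S))$ is a minimum over a fixed compact set of matrices $Q$, so it is continuous.

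A symmetric concave function of the eigenvalues is a concave function of the matrix (Davis, 1957). It thus suffices to move the eigenvalues $s_j=\lambda_j+1$ of $S$ along a line, with velocity $\dot s\neq0$ of sum zero. Put $x_j=\dot s_j/s_j$.

Let $\alpha$ be a small constant, and take $K_2\ge\alpha^{-6}$. Call $j$ *large* if $s_j\ge\alpha^{-2}$. We also move $Q$ along a line, with
$$\dot q_j=(q_j-\alpha)\,\dot s_j/\lambda_j\ \text{ for large }j,\qquad \dot q_j=0\ \text{ otherwise}.$$
Along this line, $\Phi$ is an upper bound for $H$, with equality at the starting point. With $X_j=\dot N_j/N_j$, its second derivative there is
$$\ddot\Phi=\tfrac12\Big\langle\sum_jX_j^2\Big\rangle+\tfrac14\Big\langle\Big(\sum_jX_j\Big)^2\Big\rangle-\tfrac14\Big\langle\sum_jX_j\Big\rangle^2.$$

For large $j$, write
$$X_j=(1-\alpha)\frac{\dot s_j}{\lambda_j}+R_j,\qquad R_j=-\alpha\frac{\dot s_j}{\lambda_j}(N_j^{-1}-1).$$
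The first term is constant in $t$, with modulus at most $|x_j|/(1+\alpha)$. The second satisfies $\langle R_j\rangle=0$. For the other eigenvalues of $S$, put $R_j=X_j=\zeta\dot s_j/N_j$.

By Lemma 13(b) and the Cauchy–Schwarz inequality,
$$\sum_j|R_j|\le CT\big(\alpha+\alpha^{-2}\sqrt{k/m}\big)|x|\le C\alpha T|x|.$$
Lemma 12(c) then gives, for $\alpha$ small enough,
$$\ddot\Phi\le\Big(\frac1{2(1+\alpha)^2}+C\alpha^2\Big)|x|^2\le\frac{1-\alpha}2|x|^2.$$

The second derivative of $\log\det S$ is $-|x|^2$. So at each point of each line, $\Psi_m$ is touched from above by a twice differentiable function whose second derivative is at most $\frac12\big(k-\alpha(m-1)\big)|x|^2<0$. A continuous function with this property is concave. ∎

### B.5 Proof of Theorem 11

Let the levels be $\ell^{(i)}$, with multiplicities $m_i$. Haar measure on matrices with orthonormal columns is proportional to $\delta(V^\top V-I)\,dV$.

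Write the $i$-th block of rows as $\sqrt{\ell^{(i)}}\,U_iS_i^{1/2}$. Here the rows of $U_i$ are the first $k$ coordinates of the vectors of an orthonormal basis $O_i$ of $\mathbb R^{m_i}$. In these polar coordinates, Lebesgue measure is proportional to $\det S_i^{(m_i-k-1)/2}\,dS_i\,dO_i$. The target is therefore the image of the measure
$$\prod_i\det S_i^{(m_i-k-1)/2}\;\mathcal U_{A(S_i)}(dO_i)\;dS,\tag{14}$$
where $dS$ is Lebesgue measure on the convex set
$$\Big\{S_i\succ0,\ \operatorname{Tr}S_i=m_i,\ \sum_i\ell^{(i)}S_i=I\Big\}.$$
Configurations with a rank-deficient block or a singular $O_i$ have lower dimension, by the count in the proof of Lemma 2, and do not contribute.

Draw $(S_i)$ from the density proportional to $\prod_ie^{\Psi_{m_i}(S_i)}$. For each $i$, run one trial of Algorithm 1 on $\hat A_i=A(S_i)/\|A(S_i)\|$. Keep its output with probability $\big(m_i^{-6}/D(\hat A_i)\big)^K$. This is at most 1, since $D(A(S_i))\ge1$ and $\|A(S_i)\|\le m_i$. If any block fails, start again from $(S_i)$. We take $K_2>m_0$ so that the trials are defined.

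By (11), block $i$ produces the measure $e^{-(m_i-1)H(A(S_i))}\,\mathcal U_{A(S_i)}$, times a factor that depends only on $m_i$. So the accepted law is proportional to (14). By Theorem 7 with $\rho_0=1/9$, all blocks succeed with probability at least $d^{-CJ}$, whatever $(S_i)$ is. It therefore suffices to draw $(S_i)$ within total variation distance $\varepsilon d^{-CJ}/2$.

By Proposition 10, the density of $(S_i)$ is log-concave. We use the following consequence of Lovász and Vempala (2006). Suppose that a log-concave function on $\mathbb R^n$ vanishes outside a ball of radius $R$, and is at least $e^{-B}$ times its maximum on a given ball of radius $r$. Then it can be sampled within total variation distance $\varepsilon'$ with a number of evaluations and operations polynomial in $n$, $B$, $R/r$ and $1/\varepsilon'$.

To apply this, use the linear constraint to eliminate the block with the largest $m_i\ell^{(i)}$. We may take $R=d$. On the ball of radius $r=1/(2kJ)$ centred at $S_i=(m_i/k)I$, every block satisfies $S_i\succeq(m_i/2k)I$, including the eliminated one. Lemma 13(c) gives $H(A(S_i))=O(\log d)$ everywhere, so $B=O(d^2\log d)$. The total expected cost is at most $(d^J/\varepsilon)^C$. ∎
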